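# Learning versus Listing: Optimal Hypervolume Rates for Pareto Fronts with Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a Pareto front with $m\ge3$ objectives can be learned from $N$ exact values of its distance function in polar coordinates. Error is measured in volume, relative to the hypervolume of the front. For convex problems the minimax error is $\Theta(N^{-2/(m-1)})$. For arbitrary fronts in the unit box with hypervolume at least $e^{-m}$ it is $\Theta(N^{-1/(m-1)})$, and uniformly random preferences attain it. The constants are independent of $m$. For $N\ge C^m$ we also obtain the sharp dependence on the hypervolume. In both classes, the best set of $N$ solutions can be worse by a factor of order $m$, until its error becomes constant. The same holds for every deterministic learner and, in the convex class, for linear interpolation between solutions. At a fixed small relative error, learning a front therefore takes $2^{\Theta(m)}$ queries, while listing it can take $2^{\Omega(m\log m)}$ solutions. The results count queries and concern the front in objective space, not the decision vectors.

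## 1 Introduction

Classical multiobjective algorithms describe a Pareto front by a finite list of solutions. Pareto set learning replaces the list by a model indexed by preferences [1, 2]. Zhang, Lin, Xue, Chen and Zhang [1] gave this idea a geometric form. Seen from a reference point, the front is the graph of a distance function $\rho$ on the positive sphere. Each value of $\rho$ is one scalarized problem, and the hypervolume is proportional to the mean of $\rho^m$.

Two questions remain open in this framework. First, how many preferences are needed to learn a front? The bound in [1] controls the generalization error of a fixed network class and leaves the approximation error unspecified. It also has a prefactor exponential in $m$. Second, is a model better than a list when nothing is assumed about smoothness? Rates in $N$ alone suggest that it is not, since both have the exponent $1/(m-1)$.

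We answer both questions for the front. The gap between models and lists appears in the dependence on $m$, and it changes the required budget by a factor $m^{\Omega(m)}$. Table 1 gives the results. There, gains over the reference point are scaled to $[0,1]$, $L\ge2$, and
$$\psi=\max\{\sqrt{L/m},\;L/m\}.$$

**Table 1:** Worst-case relative error for $m\ge3$. Rates are capped at 1 and all constants are absolute. When $L<m$, the upper bound in the first column requires $N\ge C^m$.

| | Any front with hypervolume $\ge e^{-L}$ | Convex problems |
|---|---|---|
| Best randomized learner, $N$ queries | $\Theta(\psi N^{-1/(m-1)})$ | $\Theta(N^{-2/(m-1)})$ |
| Best deterministic learner, $N$ queries | $\Omega(m\psi N^{-1/(m-1)})$ | $\Omega(mN^{-2/(m-1)})$ |
| Best $N$ solutions (with their convex hull in the convex case) | $\Omega(m\psi N^{-1/(m-1)})$ | $\Omega(mN^{-2/(m-1)})$ |

The paper makes three contributions.

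1. We give a learner for arbitrary fronts, including disconnected ones, that uses independent random preferences (Theorem 1).
2. We give an adaptive learner for convex problems that needs no smoothness and no lower bound on the hypervolume (Theorem 2).
3. We prove that both learners are minimax optimal (Theorem 3), and that finite sets and deterministic learners lose a factor of order $m$ (Theorem 4).

## 2 Related works

**Hypervolume and finite approximations.** The polar formula for the hypervolume appears in [3, 4]. For $N$ solutions found by random scalarization, [5] proves a hypervolume regret of $O(N^{-1/(m+1)})$, and a lower bound $\Omega(N^{-1/(m-1)})$ for any $N$ solutions. Its constants depend on $m$. Multiplicative Pareto covers [6, 7] guarantee relative hypervolume error $\varepsilon$ once their ratio is $1+\varepsilon/m$. Faster rates for models are known when the solution path is smooth [8].

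**Learning monotone sets.** The exponents $m-1$ and $(m-1)/2$ are classical in the metric entropy of monotone and convex sets, with dimension-dependent constants [9]. Bshouty and Tamon [10] learn monotone Boolean functions by bounding a spectral tail by the total influence. Kunsch [11] adapts this to the solid cube using Haar functions. His method needs $\exp(\tilde O(\sqrt m/\varepsilon))$ samples for absolute error $\varepsilon$, so a regular grid is better at high accuracy. Lemma 1 is a version of this tail bound for the sparse-grid space [12]. We apply it on small boxes, where it gains a factor $m$ over the grid at every resolution. Deterministic lower bounds for monotone functions appear in [13]. The random-layer argument in Theorem 3(a) is standard in this literature.

**Approximating convex bodies.** Inscribed polytopes with $N$ vertices achieve relative error of order $mN^{-2/(m-1)}$ in the worst case [14, 15]. For the Euclidean ball, allowing the polytope to cross the boundary gains a factor $m$ [16, 17]. This is the closest precedent for our results, but it concerns a known smooth body. Theorem 2 obtains the gain for every unknown convex front and every $N$. Our convex lower bound uses random halfspaces, as Nazarov does in [18]. Repeatedly estimating a residual is a familiar Monte Carlo device [19].

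## 3 Background

Consider $\min_{x\in\mathcal X}(f_1(x),\dots,f_m(x))$ with $m\ge3$, $\mathcal X$ compact and $f$ continuous. Fix a reference point $r$ and discard solutions that violate $f(x)\preceq r$. Scale the objectives so that $r-f(x)\in[0,1]^m$. The **dominated region** is
$$D=\{y\in\mathbb R^m_+ : y\preceq r-f(x)\text{ for some }x\}.$$
It is a compact **down-set**: $0\preceq y'\preceq y\in D$ implies $y'\in D$. Every compact down-set in the unit box arises in this way. Its volume $H=|D|$ is the hypervolume of the front. If $\mathcal X$ and the $f_i$ are convex, so is $D$.

For a preference $\lambda$ on the positive unit sphere $\mathbb S_+$, the distance function is
$$\rho_D(\lambda)=\max\{t:t\lambda\in D\}=\max_x\min_{i:\lambda_i>0}\frac{r_i-f_i(x)}{\lambda_i}.$$
Then $H=c_m\mathbb E_\lambda\rho_D(\lambda)^m$, where $c_m$ is the volume of the positive part of the unit ball. Here $\lambda$ is uniform for surface measure, which for $m\ge3$ differs from taking each polar angle uniform.

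**Definition 1** (Learner and error). A learner queries $\rho_D$ at no more than $N$ preferences, possibly adaptively and at random, and returns a function $\hat\rho\ge0$. Its error is
$$\operatorname{err}=c_m\,\mathbb E_\lambda\big|\hat\rho(\lambda)^m-\rho_D(\lambda)^m\big|,$$
and its relative error is $\operatorname{err}/H$.

The error is the volume between the true and learned fronts. If $\hat\rho$ describes the region dominated by a set of solutions, it is the usual hypervolume gap. A learner may also return a measurable set $\hat D$. The choice $\hat\rho(\lambda)^m=m\int 1_{\hat D}(t\lambda)t^{m-1}dt$ then has $\operatorname{err}\le|\hat D\triangle D|$.

For $L\ge2$, let $\mathcal D(L)$ be the class of dominated regions with $H\ge e^{-L}$. Let $\mathcal C$ be the class of convex dominated regions with $H>0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

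## 4 Pareto Front Learning via Random Rays

### 4.1 Approximation on boxes

Partition the region of interest into axis-parallel boxes, and let $Q(y)$ be the box containing $y$. On an interval, let $W_0$ be the constants. For $j\ge1$, let $W_j$ be spanned by the $2^{j-1}$ Haar functions of level $j$. On a box $Q$, put
$$V_Q=\bigoplus_{j_1+\dots+j_m\le m}W_{j_1}\otimes\dots\otimes W_{j_m}.$$
Then $\dim V_Q\le2^m\binom{2m}{m}\le8^m$. The squares of its orthonormal Haar basis sum to the constant $\dim V_Q/|Q|$. Its reproducing kernel therefore satisfies $|k_Q|\le8^m/|Q|$. Let $\Pi$ be the orthogonal projection onto $V_Q$ on each box.

Divide the $i$-th side of $Q(y)$ into $2^k$ equal parts. Let $y^{i,k}$ be obtained from $y$ by resampling $y_i$ uniformly within its part. Define
$$J(G)=\sum_{i=1}^m\sum_{k\ge0}\int\mathbb E\,|G(y)-G(y^{i,k})|\,dy .$$

**Lemma 1.** *For every set $E$ of finite volume, $\|1_E-\Pi1_E\|_2^2\le J(1_E)/(2m)$.*

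*Proof.* Let $a_j$ be the squared norm of the component of $1_E$ at level $j=(j_1,\dots,j_m)$, summed over all boxes. Then $\sum_{j:j_i>k}a_j$ is the integrated conditional variance under resampling, which equals $\frac12\int\mathbb E|1_E(y)-1_E(y^{i,k})|\,dy$. Summing over $i$ and $k$ gives $\sum_j(j_1+\dots+j_m)a_j=J(1_E)/2$. Every level discarded by $\Pi$ has $j_1+\dots+j_m>m$. $\square$

### 4.2 Estimation from sampled preferences

Draw $\lambda_1,\dots,\lambda_N$ independently with a positive density $q$ with respect to surface measure. Write
$$\langle G\rangle_\lambda=\frac1{q(\lambda)}\int_0^\infty G(t\lambda)t^{m-1}dt,\qquad w_Q(\lambda)=\frac{\langle1_Q\rangle_\lambda}{|Q|}.$$
Thus $\mathbb E\langle G\rangle_\lambda=\int G$ and $\mathbb E\,w_Q=1$. Put $w(y)=w_{Q(y)}(y/\|y\|_2)$.

If a set $E$ is known along the sampled rays, define
$$\hat u(y)=\frac1N\sum_{l=1}^N\big\langle1_E\,k_{Q(y)}(y,\cdot)\big\rangle_{\lambda_l},\qquad \hat E=\{\hat u>1/2\}.\tag{1}$$

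**Lemma 2.** *For $y\in Q$, we have $\mathbb E\,\hat u(y)=\Pi1_E(y)$ and*
$$\operatorname{Var}\hat u(y)\le\frac{64^m}{N|Q|}\int_{E\cap Q}w .$$
*Consequently,*
$$\mathbb E|\hat E\triangle E|\le\frac2mJ(1_E)+\frac{4\cdot64^m}N\int_Ew.\tag{2}$$

*Proof.* Each summand in (1) is unbiased and has absolute value at most $8^m\langle1_{E\cap Q}\rangle_\lambda/|Q|$. Also,
$$\mathbb E\langle1_{E\cap Q}\rangle_\lambda^2\le|Q|\,\mathbb E\big[\langle1_{E\cap Q}\rangle_\lambda w_Q(\lambda)\big]=|Q|\int_{E\cap Q}w .$$
This proves the variance bound. For (2), use $|\hat E\triangle E|\le4\|\hat u-1_E\|_2^2$ and Lemma 1. $\square$

### 4.3 Two learners

One query reveals $D$ along a whole ray, so (1) is available. The constants $C_1,C_2,s_0$ below are absolute and are fixed in the proofs.

**Algorithm 1 (arbitrary fronts).**

1. Set $\alpha=\min\{1,m/L\}$ and $\delta=C_1\alpha^{-1}N^{-1/(m-1)}$. If $\delta>1$, return the empty set.
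2. Query $N$ independent preferences with density $q\propto\prod_i\lambda_i^{\alpha-1}$.
3. Partition $(0,1)^m$ by the points $\sigma(\delta\mathbb Z)$ on each axis, where $\sigma(u)=1/(1+e^{-u})$. Compute $\hat E$ from (1) with $E=D$.
4. Return $\hat D=\hat E\cup D^-$, where $D^-$ is the down-set generated by the points $\rho_D(\lambda_l)\lambda_l$.

For convex problems, let $\mathcal K$ be the class of compact convex down-sets satisfying
$$[0,1]^m\subseteq D\subseteq\{y\succeq0:\|y\|_1\le2m\}.$$
Let $\gamma_D(y)=\min\{t\ge0:y\in tD\}$ be the gauge of $D$, and put $F_D=e^{-m\gamma_D}$.

**Algorithm 2 (convex problems).**

1. Use polynomially many queries in $m$ to rescale the axes so that $D\in\mathcal K$ (Lemma 3). If the budget is too small, return the empty set. Otherwise set $D_0=[0,1]^m$.
2. In round $k=0,1,\dots$, use the cubic grid of side $s=s_02^{-k}$. Query $\lceil(C_2/s)^{m-1}\rceil$ fresh directions, drawn uniformly from the simplex.
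3. The residual $R=F_D-F_{D_k}$ is known along these rays. Apply (1) to $E_a^\pm=\{\pm R>a\}$ for all $a>0$, and set $\hat R=\int_0^\infty(1_{\hat E_a^+}-1_{\hat E_a^-})\,da$.
4. Choose $D_{k+1}\in\mathcal K$ to minimize $\|F_{D_{k+1}}-F_{D_k}-\hat R\|_1$. When another round would exceed the budget, return the latest set in the original coordinates.

The minimum exists because $\mathcal K$ is compact.

## 5 Statistical Guarantees

### 5.1 Arbitrary fronts

**Theorem 1.** *Let $m\ge3$ and $L\ge2$. Suppose that $L\ge m$ or $N\ge C^m$. For every $D\in\mathcal D(L)$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}\le C\psi N^{-1/(m-1)}H .$$
*If $N\ge C^m$ and the preferences are uniform ($\alpha=1$), then for every dominated region,*
$$\mathbb E\operatorname{err}\le Cm^{-1/2}N^{-1/(m-1)} .$$

**Remark 1.** The assumption $b\le r_i-f_i\le B$ used in [1] gives $H\ge(b/B)^m$ after scaling. The relative error is then at most $C\log(eB/b)\,N^{-1/(m-1)}$, with no prefactor depending on $m$. The proof is in Appendix A.1.

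### 5.2 Convex problems

**Theorem 2.** *For all $m\ge3$, $N\ge1$ and $D\in\mathcal C$, Algorithm 2 satisfies*
$$\mathbb E\operatorname{err}\le CN^{-2/(m-1)}H .$$

**Remark 2.** Haar approximation has only first order. The second order comes from applying it to a residual. Two convex fronts that are close in volume have a difference that oscillates little along most coordinates. Lemma 4 quantifies this without dependence on $m$, and each round then reduces the error bound by a factor of four. The proof is in Appendix A.2.

### 5.3 Matching lower bounds

**Theorem 3.** *Let $m\ge3$, $L\ge2$ and $N\ge1$. Every learner, adaptive and randomized or not, satisfies*

*(a)* $\displaystyle\sup_{D\in\mathcal D(L)}\mathbb E\operatorname{err}/H\ge c\min\{1,\psi N^{-1/(m-1)}\}$,

*(b)* $\displaystyle\sup_{D\in\mathcal C}\mathbb E\operatorname{err}/H\ge cN^{-2/(m-1)}$.

Taking $L=2$ shows that the absolute bound in Theorem 1 is also optimal. The proof is in Appendices B.2 and B.3.

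## 6 Comparison with Finite Solution Sets

A finite set pays an extra factor $m$ even when it is chosen with full knowledge of the front.

**Theorem 4.** *Let $m\ge3$, $L\ge2$ and $N\ge1$.*

*(a) Take $f_i(x)=1-e^{-x_i}$ on $\{x\succeq0:\sum_ix_i=t\}$ and $r=(1,\dots,1)$, with $t$ chosen so that $H=2e^{-L}$. Every set of $N$ solutions has relative hypervolume gap at least*
$$(1-2^{1-m})\big(1-\exp(-cm\psi N^{-1/(m-1)})\big).$$

*(b) Let $D$ be the positive part of the unit ball. For any $N$ points of $D$, the down-set generated by their convex hull has relative gap at least*
$$(1-2^{1-m})\big(1-\exp(-cmN^{-2/(m-1)})\big).$$

*(c) Every deterministic learner has worst-case relative error at least $c\min\{1,m\psi N^{-1/(m-1)}\}$ on $\mathcal D(L)$, and at least $c\min\{1,mN^{-2/(m-1)}\}$ on $\mathcal C$.*

**Remark 3.** For small $\varepsilon$, every front in $\mathcal D(m)$ can be learned from $(C/\varepsilon)^{m-1}$ queries, whereas a list can need $(cm/\varepsilon)^{m-1}$ solutions. For convex problems, the corresponding numbers are $(C/\varepsilon)^{(m-1)/2}$ queries and $(cm/\varepsilon)^{(m-1)/2}$ interpolated solutions. In particular, $C^m$ queries give one percent expected error on either class. On the fronts above, with $L=m$ in (a), that many solutions capture only an $e^{-\Omega(m)}$ fraction of the hypervolume. Part (c) shows that no fixed lattice of preferences matches random sampling in the worst case. The proof is in Appendix B.4.

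## 7 Conclusion, Limitation, and Future Work

We determined the minimax error of learning a Pareto front from its distance function, up to absolute constants, in the ranges stated in Table 1. With many objectives, a learned front needs far fewer scalarized problems than a finite list needs solutions. This advantage does not rely on smoothness.

**Limitations and future work.** The learners predict which tradeoffs are attainable. They do not return a decision vector for a new preference, and the predicted front can lie on either side of the true one. Queries are assumed exact, and we do not bound running time. The lower bound in Theorem 3(a) is for $\mathcal D(L)$, which is larger than the class in Remark 1. For $L<m$ and $N<C^m$, we do not determine the optimal rate. It would be useful to identify conditions under which decision vectors can be learned at the same rates.

## A Proofs of the Upper Bounds

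### A.1 Proof of Theorem 1

We show that for $\delta\le1$, $0<\alpha\le1$ and $C_1$ large enough,
$$\mathbb E|\hat D\triangle D|\le C\delta H\min\Big\{1,\sqrt{\log(1/H)/m}\Big\}+\delta\,8^{-m}H^{1-\alpha}.\tag{3}$$
We may assume $H>0$. Use logit coordinates $y=\sigma(u)$, and put $P=\prod_iy_i$ and $\bar P=\prod_i(1-y_i)$. Then $dy=P\bar P\,du$. A shift of $u$ by at most $z$ in each coordinate changes each of $P$ and $\bar P$ by a factor at most $e^{zm}$.

**Step 1: approximation error.** A line in direction $i$ that meets $D$ does so in an interval $[0,a]$. If $0<a<1$, the grid interval containing $a$ has length $\ell\le e\delta\,a(1-a)$. At generation $k$, only the part containing $a$ contributes to $J$, and it contributes at most $2^{-k}\ell/2$. Since $a(1-a)=\int_0^a(1-2t)\,dt$,
$$J(1_D)\le e\delta\int_DS(y)\,dy,\qquad S(y)=\sum_i(1-2y_i).$$
For uniform $y$, Hoeffding's lemma and Jensen's inequality give $\exp(t\,\mathbb E[S\mid D])\le e^{mt^2/2}/H$ for $t>0$. Hence $\mathbb E[S\mid D]\le\min\{m,\sqrt{2m\log(1/H)}\}$.

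By Lemma 1, the set $\mathcal B=\{|\Pi1_D-1_D|\ge1/4\}$ has volume at most $8J(1_D)/m$. This is bounded by the first term of (3).

**Step 2: how well a box is sampled.** Write $q=Z^{-1}\prod_i\lambda_i^{\alpha-1}$. Polar integration gives
$$\frac{Zm^{\alpha m/2}}{\alpha m}=\int_{y\succeq0,\ \|y\|_2^2\le m}P^{\alpha-1}dy\le e^m\Big(\int_0^\infty t^{\alpha-1}e^{-t^2}dt\Big)^m\le(6/\alpha)^m .$$
Let $Q$ be any cube of side $z\le1$ in logit coordinates. Along a ray inside $Q$, we have $t\le\sqrt m$, and $\log t$ ranges over an interval of length at most $z$. Therefore
$$\langle1_Q\rangle_\lambda=Z\int1_Q(t\lambda)P(t\lambda)^{1-\alpha}t^{\alpha m}\frac{dt}t\le z\,\alpha m(6/\alpha)^m\sup_QP^{1-\alpha}.$$
For any $y\in Q$ we also have $|Q|\ge z^me^{-2m}P(y)\bar P(y)$. It follows that
$$\sup_\lambda w_Q(\lambda)\le\frac{C^m}{(\alpha z)^{m-1}P(y)^\alpha\bar P(y)}.\tag{4}$$
Since $\mathbb E\,w_Q=1$, a random ray meets $Q$ with probability at least $1/\sup w_Q$.

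**Step 3: pointwise error probability.** Define the depth
$$z(y)=\sup\{z\in\mathbb R:\sigma(u+z\mathbf 1)\in D\}\in[-\infty,\infty].$$
Put $n(y)=K^mP^\alpha\bar P$. Because $N(\alpha\delta)^{m-1}=C_1^{m-1}$, the following estimates hold for any prescribed absolute constant $K$ once $C_1$ is large. Fix $y\notin\mathcal B$.

- If $z(y)<-\delta$, then $Q(y)$ misses $D$. So $\hat u(y)=0$ and there is no error.
- If $|z(y)|\le\delta$, an error requires $|\hat u(y)-\Pi1_D(y)|\ge1/4$. By Lemma 2, (4) and Chebyshev's inequality, this has probability at most $\min\{1,1/n(y)\}\le n(y)^{-5/8}$.
- If $z(y)>\delta$, put $\bar z=\min\{z(y),1\}$. The box $\sigma(u+[0,\bar z]^m)$ lies in $D$, and any sampled ray meeting it places $y$ in $D^-$. By (4) and $m\ge3$, the error probability is at most $\exp(-n(y)(\bar z/\delta)^2)\le n(y)^{-5/8}(\delta/\bar z)^{5/4}$.

**Step 4: integration.** Points of depth at least 1 contribute at most $\delta\int_Dn^{-5/8}dy$.

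For the other points, integrate along the lines $u+\mathbb R\mathbf 1$, parametrized by depth. The weight equal to $1$ on $[-\delta,\delta]$ and to $(\delta/z)^{5/4}$ on $[\delta,1]$ has integral at most $6\delta$. On each line, the density $n^{-5/8}P\bar P$ varies by at most $C^m$ over depths in $[-1,1]$, and depths in $(0,1)$ lie in $D$. The expected error outside $\mathcal B$ is thus at most
$$C^m\delta K^{-5m/8}\int_DP^{-5\alpha/8}\bar P^{-5/8}dy .$$
The function $1_DP^{-5\alpha/8}$ is decreasing and $\bar P^{-5/8}$ is increasing. By Harris's inequality, such functions are negatively correlated under a product measure. Applying this and then Hölder's inequality,
$$\int_DP^{-5\alpha/8}\bar P^{-5/8}dy\le(8/3)^mH^{1-3\alpha/4}\Big(\int_{[0,1]^m}P^{-5/6}dy\Big)^{3\alpha/4}\le16^mH^{1-\alpha}.$$
Choosing $K$ large proves (3).

**Step 5: conclusion.** If $H\ge e^{-L}$, then $H^{-\alpha}\le e^m$. So (3) is at most
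$$C\delta H\min\{1,\sqrt{L/m}\}\le C\psi N^{-1/(m-1)}H.$$
Under the hypotheses of the theorem, $\delta>1$ can occur only if $L\ge m$. The empty set then has error $H\le\delta H=C_1\psi N^{-1/(m-1)}H$.

For the absolute bound, take $\alpha=1$ in (3) and use $H\sqrt{\log(1/H)}\le1$. $\square$

### A.2 Proof of Theorem 2

**Lemma 3** (Rescaling). *For $D\in\mathcal C$, a diagonal rescaling that places $D$ in $\mathcal K$ can be found with polynomially many queries in $m$.*

*Proof.* Query the axes and rescale so that all intercepts equal 1. Let $y^*$ maximize $\prod_iy_i$ on $D$. First-order optimality gives $\sum_iy_i/y_i^*\le m$ for all $y\in D$. In particular, $y^*\in[1/m,1]^m$.

Consider $\Phi(u)=m\log\gamma_D(e^u)-\sum_iu_i$ on $[-\log m,0]^m$. It is convex, because $\gamma_D$ is a maximum of nonnegative linear forms. Its range is $O(m\log m)$, and one query evaluates it. It equals minus the logarithm of the coordinate product of $e^u/\gamma_D(e^u)$, so $\log y^*$ minimizes it.

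A convex function on a box can be minimized to within $\varepsilon$ times its range using $\operatorname{poly}(m,\log(1/\varepsilon))$ function values [20]. We thus find $y\in D$ such that $t_i=y_i/y_i^*$ satisfies $\sum_i\log t_i\ge-1/10$. Then $\sum_i(t_i-1-\log t_i)\le1/10$. Every summand is nonnegative, so every $t_i\ge1/2$. Rescale $y$ to $\mathbf 1$. $\square$

Diagonal rescaling maps rays to rays and preserves relative error.

For $h>0$, let $\operatorname{osc}_i(G,h)=\int\mathbb E|G(y)-G(y')|\,dy$. Here $y'$ resamples coordinate $i$ within its interval of the grid $h\mathbb Z$, and integrals are over $\mathbb R^m_+$.

**Lemma 4** (Oscillation of a residual). *Let $D,D'\in\mathcal K$, $R=F_D-F_{D'}$ and $M=\int(F_D+F_{D'})$. For all $A\ge1$ and $h>0$,*
$$\frac1m\sum_{i=1}^m\operatorname{osc}_i(R,h)\le C\Big(\frac{\|R\|_1}A+A^3h^2M\Big).$$

*Proof.* Write $F=F_D=e^{-\varphi}$ and $F'=F_{D'}=e^{-\varphi'}$. Both exponents are convex and nondecreasing. Since $\mathbf 1\in D$, we have $\varphi(y+t\mathbf 1)\le\varphi(y)+mt$ for $t\ge0$. Hence, almost everywhere,
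$$\partial_i\varphi\ge0,\qquad\sum_i\partial_i\varphi\le m,\tag{5}$$
and likewise for $\varphi'$.

Let $M_i$ and $M_{ij}$ be the integrals of $F+F'$ over $\{y_i=0\}$ and $\{y_i=y_j=0\}$. We have $M_i=-\int\partial_i(F+F')$. Applying (5), and then its analogue on each facet, gives
$$\sum_iM_i\le mM,\qquad\sum_{i\ne j}M_{ij}\le m^2M.\tag{6}$$

*One line.* Fix a half-line in direction $i$, and use dots for derivatives along it. Put $p=F(0)+F'(0)$ and $\ell=Ah$. Let $[0,a)$ be the maximal initial interval on which $\dot\varphi\le A$ and $\dot\varphi'\le A$. On this interval, $\dot F=-\dot\varphi F$ has total variation at most
$$\int F\,d\dot\varphi+\int\dot\varphi^2F\le2AF(0).$$
So $\dot R$ has total variation at most $2Ap$ there.

Suppose $a\ge\ell$, and divide $[0,a)$ into intervals $I$ with lengths in $[\ell,2\ell]$. The first and last thirds of $I$ each contain a point where $|R|\le3\ell^{-1}\int_I|R|$. Comparing $\dot R$ with the slope between these points gives
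$$\sup_I|\dot R|\le\operatorname{TV}(\dot R;I)+18\ell^{-2}\int_I|R| .$$
If $a$ is finite, the last interval also gives $|R(a)|\le\ell^{-1}\int_I|R|+\int_I|\dot R|$. Thus $R\,1_{[0,a)}$ has total variation at most $C(\ell^{-1}\int|R|+\ell Ap)$.

On a line, the oscillation of a function $G$ is at most $h\operatorname{TV}(G)$, and also at most $2\int|G|$. The oscillation of $R$ on our line is therefore at most
$$C\Big(\frac1A\int|R|+A^2h^2p\Big)+2\int_a^\infty|R|+2\cdot1_{\{a<\ell\}}\int_0^\ell|R|.\tag{7}$$
When $a<\ell$, the last two terms alone prove (7).

*All lines.* Integrate (7) over lines and average over $i$. By (6), the first term contributes at most $C(\|R\|_1/A+A^2h^2M)$.

Beyond $a$, one of the two slopes exceeds $A$. By (5), this happens for at most $2m/A$ indices at almost every point. The second term thus contributes at most $4\|R\|_1/A$.

If $A\ge m$, then $a=\infty$ and the third term vanishes. Otherwise put $b=\lceil m/A\rceil\le2m/A$ and $Z(y)=\#\{i:y_i<\ell\}$. Then $Z\le b+Z(Z-1)/b$. Monotonicity of $F+F'$ and (6) give $\int Z(Z-1)|R|\le\ell^2m^2M$. Hence
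$$\frac1m\int Z|R|\le\frac{2\|R\|_1}A+A\ell^2M .$$
Since $\ell=Ah$, this completes the proof. $\square$

**Proof of Theorem 2.** Condition on the past before round $k$, and put $D'=D_k$. From $F_D=\int_0^\infty me^{-mt}1_{tD}\,dt$ we get
$$|R|=\int_0^\infty me^{-mt}1_{t(D\triangle D')}\,dt,\qquad\|R\|_1=\frac{m!}{m^m}|D\triangle D'|.\tag{8}$$
Let $n$ be the number of queries in this round. Integrating (2) over the level sets of $R$ yields
$$\mathbb E\|\hat R-R\|_1\le\frac2mJ(R)+\frac{4\cdot64^m}n\int|R|\,w.\tag{9}$$

We have $J(R)=\sum_i\sum_{j\ge0}\operatorname{osc}_i(R,2^{-j}s)$. Apply Lemma 4 with $A=A_02^{j/2}$. Both resulting series converge, so
$$\frac2mJ(R)\le C\big(\|R\|_1/A_0+A_0^3s^2M\big).$$
Fix $A_0$ so that the first summand is at most $\|R\|_1/32$.

For a direction $\theta$ drawn uniformly from the simplex, $\langle G\rangle=\frac1{(m-1)!}\int G(t\theta)t^{m-1}dt$. Within a cube of side $s\le1$, the quantity $t=\|y\|_1$ varies by at most $ms$. It follows that
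$$w(y)\le C^ms^{1-m}(1+\|y\|_1/m)^m .$$
On $t(D\cup D')$ we have $1+\|y\|_1/m\le1+2t\le4e^{t/2}$. By (8), $\int|R|w\le C^ms^{1-m}\|R\|_1$. A large enough $C_2$ therefore makes the last term of (9) at most $\|R\|_1/32$.

Put $e_k=|D\triangle D_k|/H$. We have $M\le2\int F_D+\|R\|_1$, and step 4 of the algorithm at most doubles the error. Hence
$$\mathbb E[e_{k+1}\mid\text{past}]\le\frac{e_k}8+Cs_0^24^{-k}(2+e_k).$$
Choose $s_0\le1$ with $Cs_0^2\le1/16$. Since $e_0\le1$, induction gives $\mathbb E\,e_k\le2\cdot4^{-k}$.

Rescaling and $k$ rounds use at most $(C2^k)^{m-1}$ queries. Taking the largest affordable $k$ proves the theorem for $N\ge C^{m-1}$. For smaller $N$, the claimed bound exceeds 2 after enlarging its constant, so it holds as well. $\square$

## B Proofs of the Lower Bounds

### B.1 Preliminaries

For $y$ uniform in the unit box, $\Gamma=\sum_i\log(1/y_i)$ is a sum of $m$ standard exponential variables. Its median is at least $m-1$, and $\Pr(\Gamma\ge t)\ge e^{-t}$. Since $L\ge2$,
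$$\Pr(\Gamma\ge t)\le3e^{-L}\quad\Longrightarrow\quad t\ge\max\{m,L\}/3.\tag{10}$$

Consider any sum of $m$ independent variables, each lying between 0 and a standard exponential variable. By Bernstein's inequality, it is within $T=C(\sqrt{mL}+L)$ of its mean, except with probability $e^{-L}$. Note that
$$\max\{m,L\}\cdot L/T\ge cm\psi.\tag{11}$$

A spherical cap of angular radius $\phi\le\pi/2$ has normalized measure at most $\frac12\sin^{m-1}\phi$. So for any unit vector $\lambda_0$ and uniform $\lambda\in\mathbb S_+$,
$$\Pr(\|\lambda-\lambda_0\|_2\le a)\le(2a)^{m-1}.\tag{12}$$

### B.2 Proof of Theorem 3(a)

Let $\delta=\frac1{54}\max\{1,L/m\}N^{-1/(m-1)}$. Partition the unit box according to the indices $j_i=\lfloor\delta^{-1}\log(1/y_i)\rfloor$. The boxes with $\sum_ij_i=k$ form layer $k$, and all have the same volume. Let $p_k$ be the total volume of layers $k$ and beyond. Let $s$ be the largest index with $p_s\ge3e^{-L}$.

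*Layer $s$ has many boxes.* The event $\Gamma\ge\delta(s+1+m)$ implies $\sum_ij_i\ge s+1$. So (10) gives $\delta(s+1+m)\ge\max\{m,L\}/3$. The number $b$ of boxes in layer $s$ therefore satisfies
$$b=\binom{s+m-1}{m-1}\ge\Big(\frac{s+m+1}{3m}\Big)^{m-1}\ge6N .$$

*Layer $s$ has large relative volume.* Let $s'\le s$ be the largest index with $p_{s'}\ge1/2$. Then $\log(p_{s'}/p_{s+1})\ge L-\log6\ge L/10$. Bernstein's inequality for $\delta\sum_ij_i$ gives $s+1-s'\le2+2T/\delta$.

The sum $\sum_ij_i$ is negative binomial and hence log-concave, so $p_k/p_{k+1}$ is nondecreasing. Thus
$$\log\frac{p_s}{p_{s+1}}\ge\frac{L/10}{2+2T/\delta}.$$
By (11),
$$\frac{p_s-p_{s+1}}{p_s}\ge c\min\{1,\psi N^{-1/(m-1)}\}.\tag{13}$$

*The random front.* Form $\lfloor b/2\rfloor\ge b/3$ disjoint pairs of boxes in layer $s$. Select one box from each pair, independently and uniformly. Let $D$ be the closure of the union of the selected boxes and all later layers. It is a down-set with $p_s/3\le H\le p_s$, so $D\in\mathcal D(L)$.

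Along a positive ray, the layer index strictly decreases whenever the ray changes box. Each answer therefore depends on the selection in at most one pair. Rays in a coordinate hyperplane reveal nothing about the selections.

After $N$ queries, at least $b/6$ pairs remain untouched, and their selections are still uniform. Each contributes the volume of one box to the expected error. Hence $\mathbb E\operatorname{err}\ge(p_s-p_{s+1})/6$, and (13) proves the claim. $\square$

### B.3 Proof of Theorem 3(b)

Let $\tau=c_0N^{-2/(m-1)}$, where $c_0\le1/4$ is small. Let $v(x)$ be the volume of a cap of height $x$ of the unit ball. Take a Poisson process $\Xi$ on the positive part of the ball, with intensity $(2e)^m/v(\tau)$. Set
$$D=\{y\succeq0:\ \|y\|_2\le1/(1-\tau),\ \ \xi\cdot y\le1\text{ for all }\xi\in\Xi\}.$$
This is a convex down-set. Scaling by $1/2$ places it in $\mathcal C$ without changing relative errors.

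*One direction.* Fix $\lambda$. Then $\rho_D(\lambda)=1/(1-X)$, where
$$X=\min\Big\{\tau,\ \min_{\xi\in\Xi}(1-\xi\cdot\lambda)\Big\}.$$
For $0\le x\le\tau$, we have $\Pr(X\ge x)=e^{-\Lambda(x)}$. Here $\Lambda(x)$ is the expected number of points with $\xi\cdot\lambda>1-x$.

Reflecting a point into the positive orthant cannot decrease its inner product with $\lambda$. Therefore
$$e^m\frac{v(x)}{v(\tau)}\le\Lambda(x)\le(2e)^m\frac{v(x)}{v(\tau)}.$$
The formula $v(x)\propto\int_0^x(t(2-t))^{(m-1)/2}dt$ gives $v(\tau/100)\le50^{-m/2}v(\tau)$. So $\Lambda(\tau/100)<1$ and $\Lambda(\tau)\ge e^m$. Choose $x_0\in(\tau/100,\tau)$ with $\Lambda(x_0)=1$, and put $\rho_0=1/(1-x_0)$.

By the Brunn–Minkowski inequality, $\Lambda^{1/m}$ is concave on $[0,\infty)$. This has two consequences.

First, $\Lambda(x_0(1+1/m))\le e$, which also shows $x_0(1+1/m)<\tau$. Thus $\rho_D(\lambda)^m\ge(1+x_0)\rho_0^m$ with probability at least $e^{-e}$. On the other hand, $\rho_D(\lambda)\le\rho_0$ with probability $1-1/e$.

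Second, $\Lambda(x)\ge m(x-x_0)/\tau$ on $[x_0,\tau]$. So $(X-x_0)_+$ is stochastically dominated by an exponential variable of mean $\tau/m$. It follows that
$$\mathbb E\rho_D(\lambda)^m\le\rho_0^m\,\mathbb E\,e^{2m(X-x_0)_+}\le2\rho_0^m .$$

Combining these facts, every real number $a$ satisfies
$$\mathbb E\,|a-\rho_D(\lambda)^m|\ge c\tau\,\mathbb E\rho_D(\lambda)^m.\tag{14}$$

*All directions.* The value at $\lambda$ depends only on the points with $\xi\cdot\lambda>1-\tau$. They lie within distance $\sqrt{2\tau}$ of $\lambda$. Reveal all these points at each query. Conditionally on the transcript, $\Xi$ remains Poisson outside the revealed caps. Hence (14) still holds at every direction farther than $3\sqrt\tau$ from all queries.

By (12) and $1\le\rho_D^m\le(4/3)^m$, the remaining directions carry at most a fraction $N(6\sqrt\tau)^{m-1}(4/3)^m$ of $\mathbb EH$. This is at most $1/2$ for small $c_0$. Thus $\mathbb E\operatorname{err}\ge c\tau\,\mathbb EH$, and some $D$ has expected relative error at least $c\tau$. $\square$

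### B.4 Proof of Theorem 4

**(a)** The dominated region is $\{\Gamma\ge t\}$. Conditionally on $\Gamma=t+u$, the vector $(\log(1/y_i))_i$ is uniform on a simplex. One point of $D$ dominates at most a fraction $(u/(t+u))^{m-1}$ of this simplex. Put $u_0=tN^{-1/(m-1)}/2$. For $u\le u_0$, any $N$ points dominate at most a fraction $2^{1-m}$.

The hazard rate of $\Gamma$ is increasing. Its integral from the median to $t$ is $L-\log4\ge L/4$, over an interval of length at most $2T$. The hazard rate beyond $t$ is thus at least $L/(8T)$. By (10) and (11),
$$\Pr(\Gamma\le t+u_0\mid\Gamma\ge t)\ge1-\exp(-cm\psi N^{-1/(m-1)}).\tag{15}$$
This proves (a).

**(b)** If $t\lambda$ lies below a convex combination of the $N$ points, then $p\cdot\lambda\ge t$ for one of the points $p$. For $t>1-x$, this places $\lambda$ within distance $\sqrt{2x}$ of $p/\|p\|_2$. Take $x=N^{-2/(m-1)}/32$. By (12), such directions have total measure at most $2^{1-m}$. Every other direction loses at least a fraction $1-(1-x)^m\ge1-e^{-mx}$ of its volume.

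**(c)** Run the learner on the region $D$ of (a). Let $D'$ be the union of $\{\Gamma\ge t'\}$ and the down-set generated by the queried boundary points, where $\Pr(\Gamma\ge t')=e^{-L}$. Both regions belong to $\mathcal D(L)$ and give the same answers.

By the proof of (a), $D'$ misses at least half of each slice with $t\le\Gamma<\min\{t',t+u_0\}$. Since $\Pr(\Gamma<t'\mid\Gamma\ge t)=1/2$, (15) gives
$$|D\setminus D'|\ge c\min\{1,m\psi N^{-1/(m-1)}\}\,|D| .$$
The common output has error at least $|D\setminus D'|/2$ on one of the two regions, and $|D'|\le|D|$.

For $\mathcal C$, run the learner on the positive part of the ball. Let $D'$ be generated by the convex hull of the queried boundary points and one interior point. Apply (b) with $N+1$ points and argue in the same way. $\square$
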